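\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Sf}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}
\title{A Dichotomy for the Tradeoff Between State and Efficiency\\ in Finite-State Reductions of I.I.D.\ Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-state protocols that convert one i.i.d.\ source on a finite alphabet exactly into another. For every pair of nondegenerate distributions that admits such a protocol, we determine the supremum $\eta$ of the attainable efficiencies. It depends on the algebraic relations among the probabilities and can be less than $1$. We then show that the best efficiency with $2^k$ states is either within $2^{-\Omega(k)}$ of $\eta$ or equal to $\eta-\Theta(1/k)$, with constants depending on the pair. We give a criterion that separates the two cases and show that both occur. This extends the finite-state tradeoffs of Kozen and Soloviev from rational targets to all targets that a finite-state protocol can produce.
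\end{abstract}
\end{frontmatter}

\section{Introduction}

A device with a small fixed memory may have one random source and need another. It must then translate a stream of samples of a distribution $\mu$ into a stream of samples of a distribution $\nu$. The \emph{efficiency} of the translation is the entropy it produces per unit of entropy it consumes. With unbounded memory, efficiency $1$ is always attainable. How much is attainable with $2^k$ states?

Kozen and Soloviev \cite{KS} studied this question for several classes of distributions. With $2^{\Theta(k)}$ states, their protocols reach efficiency $1-O(1/k)$ from a uniform source to a rational target, and $1-O(\log k/k)$ from an arbitrary source to a rational target. They asked whether the logarithm can be removed. Their protocols for irrational targets have infinitely many states.

Finite-state protocols can produce irrational targets, however, if the source is irrational. For example, two states suffice to turn a coin of bias $p$ into a coin of bias $p^2$: toss once, and toss again only after heads. At $p=(2+\sqrt2)/4$ this has efficiency about $.757$. We will see that more states raise the efficiency toward a limit of about $.788$. At nearby rational values of $p$ the limit is $1$, and at nearby transcendental values additional states are of no use at all.

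In this paper we treat every pair $(\mu,\nu)$ of nondegenerate distributions on finite alphabets for which a finite-state reduction exists. In \S\ref{sec:def} we define a number $\eta\le1$ from the polynomial equations satisfied by the probabilities, and we single out certain pairs as \emph{slow}. Our main result, Theorem~\ref{thm:main}, says that
\begin{itemize}
\item no finite-state reduction has efficiency greater than $\eta$;
\item for a slow pair, the best efficiency with $2^k$ states is $\eta-\Theta(1/k)$;
\item for every other pair, it is at least $\eta-2^{-\Omega(k)}$.
\end{itemize}
The implied constants depend on the pair. Thus the convergence rate $O(1/k)$, proved in \cite{KS} for special pairs, holds for all of them, and in that generality it is optimal. Whenever it can be improved, it can be improved exponentially. A pair is never slow if the target is algebraic, if the source is a coin, or if the source is generic. We exhibit a slow pair with a four-letter source.

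In \S\ref{sec:basic} we prove the impossibility results and develop the algebraic tools. In \S\ref{sec:red} we construct the protocols and work out examples.

\subsection{Related Work}

Exact conversion of sources begins with von Neumann \cite{vN}. Elias \cite{Elias} approached the entropy bound for uniform targets, and Han and Hoshi \cite{HH} attained it asymptotically for arbitrary known distributions using unbounded memory.

For rational targets, better bounds than those of \cite{KS} are available. Blume-Kohout, Croke, and Gottesman \cite{BCG} run Elias's extractor on $n$ coin tosses with $O(\log n)$ bits of memory. Draper and Saad \cite{DS1} sample rational distributions from fair bits with loss $\eps$ per sample in space $O(\log(1/\eps))$, and show in \cite{DS2} that this much space is needed even for a coin of bias $1/3$. These constructions combine to give efficiency $1-2^{-\Omega(k)}$ for rational targets, which answers the question of \cite{KS}. We do not claim that case as new, and we use both constructions in \S\ref{sec:words}. Our contribution is the treatment of general pairs: the value of $\eta$, the state bounds, and the dichotomy.

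Mossel and Peres \cite{MP} showed that finite automata simulate rational functions of an unknown bias; see also \cite{PS} for larger alphabets. The existence criterion in \S\ref{sec:feas} is essentially theirs. They do not consider efficiency.

Several other ideas are borrowed. Lemma~\ref{lem:wald} is a likelihood-ratio argument of the kind used in sequential analysis \cite{Wald}. Divergences also govern the fixed-length comparison of repeated statistical experiments \cite{MPST}, and real and tropical obstructions appear together in Fritz's theory of preordered semirings \cite{Fritz}. Our branches are the positive points of Speyer and Williams \cite{SW}. The arguments of \S\ref{sec:mono} adapt ideas from \cite{ET,Tev}, and Alessandrini \cite{Ale} observed that such points can behave differently from real ones. In \S\ref{sec:red} we use a Gaussian approximation in the manner of Le Cam \cite{LeCam} and make it exact by sampling a residual distribution, as in \cite{KS,YT}. The residual is handled with Bernstein polynomials of doubling degrees, following Nacu and Peres \cite{NP}.

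\section{Definitions}\label{sec:def}

Throughout, $\Sigma$ and $\Gamma$ are disjoint finite alphabets with at least two letters each, and $\mu$ and $\nu$ are strictly positive distributions on them. If $\theta$ is a vector indexed by letters and $x$ is a word, then $\theta(x)$ is the product of the entries of $\theta$ along $x$. We write $H(\mu)=-\sum_a\mu_a\ln\mu_a$ and $\KL\mu\theta=\sum_a\mu_a\ln(\mu_a/\theta_a)$, where the positive vector $\theta$ need not sum to $1$. Implied constants may depend on $\mu$ and $\nu$.

\subsection{Protocols, Efficiency, and Capacity}

We use the model of \cite{KS} with finitely many states. A \emph{protocol} consists of a finite set $S$, a start state, and a transition map $S\times\Sigma\to S\times\Gamma^*$. Each step reads one letter and emits a possibly empty word. We assume that all states are reachable. The \emph{capacity} is $\log_2|S|$.

Let $P_\theta(y)$ be the probability that the output begins with $y$ when the input letters are i.i.d.\ with distribution $\theta$. The protocol is a \emph{reduction} from $\mu$ to $\nu$ if $P_\mu(y)=\nu(y)$ for all $y\in\Gamma^*$. In that case the number $T_m$ of steps needed to emit $m$ letters is almost surely finite.

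If the output length after $n$ steps, divided by $n$, converges in probability to a constant, then this constant times $H(\nu)/H(\mu)$ is the \emph{efficiency}. Let $\Eff_k$ be the supremum of the efficiencies of reductions of capacity at most $k$.

\subsection{Conjugates and Branches}

Call a polynomial \emph{positive} if it is nonzero and has nonnegative integer coefficients. Let $\Sf$ be the set of numbers $A(\mu)/B(\mu)$ with $A$ and $B$ positive. It is closed under sums, products, and quotients. Since $\sum_a\mu_a=1$, we may always take $A$ and $B$ to be forms (homogeneous polynomials) of the same degree. The pair $(\mu,\nu)$ is \emph{feasible} if $\nu_b\in\Sf$ for all $b$.

Fix a feasible pair, and regard $\lambda=(\mu,\nu)$ as a vector indexed by $\Sigma\cup\Gamma$. A \emph{relation} of a vector is a polynomial with rational coefficients that vanishes at it. A \emph{conjugate} is a strictly positive real vector $\lambda'=(\mu',\nu')$ satisfying all relations of $\lambda$. In particular, $\mu'$ and $\nu'$ are distributions. A \emph{branch} is a vector $\lambda'(t)=(\mu'(t),\nu'(t))$ of complex power series, convergent near $0$, that satisfies all relations of $\lambda$ and has positive real leading coefficients:
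\[
\lambda'_j(t)=c_jt^{u_j}(1+O(t)),\qquad c_j>0.
\]
We call the $u_j$ its \emph{orders}, and write $\mu\cdot u=\sum_{a\in\Sigma}\mu_au_a$ and $\nu\cdot u=\sum_{b\in\Gamma}\nu_bu_b$.

An element $s=A(\mu)/B(\mu)$ of $\Sf$ has a value $s'=A(\mu')/B(\mu')$ at each conjugate or branch, independent of the representation. Leading terms cannot cancel, so $s'$ has a positive leading coefficient, and the order of a sum is the least order of a summand. Thus $\mu'$ determines $\nu'$. Conversely, any $\mu'$ with positive leading coefficients that satisfies the relations of $\mu$ extends to a branch.

Intuitively, a finite-state protocol that is correct for $\lambda$ is forced to be correct for its conjugates, and nearly correct along its branches. Each of them imposes a cost, measured in input letters per output letter.

\begin{definition}
With an empty supremum taken to be $0$, let
\[
\kappa_H=\frac{H(\nu)}{H(\mu)},\qquad
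\kappa_D=\sup_{\substack{\text{conjugates}\\ \mu'\ne\mu}}\frac{\KL\nu{\nu'}}{\KL\mu{\mu'}},\qquad
\kappa_B=\sup_{\substack{\text{branches}\\ \mu\cdot u>0}}\frac{\nu\cdot u}{\mu\cdot u}.
\]
Put $\kappa=\max(\kappa_H,\kappa_D,\kappa_B)$ and $\eta=\kappa_H/\kappa$. The pair is \emph{slow} if some branch satisfies
\begin{equation}\label{eq:slow}
\nu\cdot u=\kappa\,\mu\cdot u\qquad\text{and}\qquad\KL\nu c>\kappa\,\KL\mu c.
\end{equation}
\end{definition}

We show in \S\ref{sec:limits} that $\kappa$ is finite. Along any branch, as $t\downarrow0$,
\begin{multline}\label{eq:excess}
\KL\nu{|\nu'(t)|}-\kappa\,\KL\mu{|\mu'(t)|}\\
=(\nu\cdot u-\kappa\,\mu\cdot u)\ln(1/t)+\KL\nu c-\kappa\,\KL\mu c+O(t).
\end{multline}
The coefficient of $\ln(1/t)$ is never positive. So the pair is slow exactly when \eqref{eq:excess} has a positive limit along some branch. Such a branch has $\mu\cdot u>0$, since otherwise $u=0$ and $c$ is a conjugate.

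\subsection{The Tradeoff}

\begin{theorem}\label{thm:main}
A finite-state reduction from $\mu$ to $\nu$ exists if and only if the pair is feasible. For a feasible pair:
\begin{enumerate}
\item[(i)] $\Eff_k\le\eta$ for all $k$.
\item[(ii)] If the pair is slow, then $\eta-\Eff_k=\Theta(1/k)$ as $k\to\infty$.
\item[(iii)] If the pair is not slow, then $\eta-\Eff_k\le2^{-\Omega(k)}$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

Call $\mu$ \emph{generic} if $|\Sigma|-1$ of its entries are algebraically independent over $\mathbb Q$. Almost every $\mu$ is generic.

\begin{corollary}
Case (iii) applies to a feasible pair if the entries of $\nu$ are algebraic, if $\mu$ is generic, or if $|\Sigma|=2$. If $\nu$ is rational, then the pair is feasible and $\eta=1$.
\end{corollary}

\begin{proof}
If $\nu$ is algebraic, then $\nu'$ is constant on each branch. Hence $\nu\cdot u=0$, which rules out \eqref{eq:slow}. If $\nu$ is rational, then $\nu'=\nu$ and $\kappa_D=\kappa_B=0$.

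If $\mu$ is generic, every strictly positive distribution on $\Sigma$ extends to a conjugate. Given a branch, replace $\mu'(t)$ by the distribution proportional to $(c_at^{u_a})_a$. The new branch has the same leading terms and consists of conjugates for $t>0$, so \eqref{eq:excess} is nonpositive along it. Finally, a two-letter $\mu$ is either generic or algebraic, and in the second case $\nu$ is algebraic too.
\end{proof}

\section{Basic Results}\label{sec:basic}

\subsection{Feasibility}\label{sec:feas}

\begin{lemma}\label{lem:forest}
Consider a reduction with at most $N$ states and a word $y\in\Gamma^*$. There are polynomials $A$ and $B\ne0$ of degree at most $N|y|$, with nonnegative integer coefficients, such that $P_\theta(y)=A(\theta)/B(\theta)$ for all strictly positive distributions $\theta$. The same holds if the protocol is started in any other state.
\end{lemma}

\begin{proof}
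Track the state and the length of the prefix of $y$ emitted so far, stopping when $y$ is complete or a mismatch occurs. This Markov chain has at most $N|y|$ nonabsorbing states. Absorption is certain, since from every state some input produces output.

Now apply the forest formula for absorption probabilities \cite[Ch.~6, Lemma~3.3]{FW}. A forest chooses one transition out of each nonabsorbing state without creating a cycle, and its weight is the product of the transition probabilities. The formula gives $P_\theta(y)=A/B$, where $B$ is the total weight of all forests and $A$ is the weight of those that lead from the initial state to completion.
\end{proof}

Taking $|y|=1$ shows that feasibility is necessary. For sufficiency we need two routines, which we use freely from now on.

A \emph{fair bit} is obtained by reading pairs of letters until the two differ and reporting their order \cite{vN}. A \emph{rational choice} among $K\ge2$ outcomes, with probabilities having a common denominator of $b$ bits, takes $O(Kb)$ states and $O(\log K)$ fair bits on average (cf.\ \cite{FLDR}). To make one, pad the denominator to the next power of two by adding an outcome ``retry.'' Lay out the outcomes as subintervals of $[0,1]$, and read bits until they determine a subinterval. At each depth at most $K$ dyadic intervals are undecided, which gives both bounds.

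Now consider any finite distribution with entries in $\Sf$. Its entries are proportional to $A_j(\mu)$ for positive forms $A_j$ of a common degree $d$. Read $d$ letters, and then make a rational choice so that $j$ is selected with overall probability $A_j(\mu)/C$, for a large integer $C$. Repeat if nothing is selected. We call this the \emph{direct sampler}. It has finitely many states and finite expected consumption. Applied to $\nu$, it proves the first sentence of Theorem~\ref{thm:main}.

\subsection{Limits on Efficiency}\label{sec:limits}

In this subsection we fix a reduction and run it on input distributed as $\mu$.

\begin{lemma}\label{lem:wald}
Let $\theta\ne\mu$ be a strictly positive distribution on $\Sigma$, let $\tilde\nu$ be a positive vector on $\Gamma$, and let $m_0\ge1$. If $P_\theta(y)\le\tilde\nu(y)$ whenever $m_0$ divides $|y|$, then almost surely
\[
\liminf_m T_m/m\ge\KL\nu{\tilde\nu}/\KL\mu\theta .
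\]
\end{lemma}

\begin{proof}
Let $m$ be a multiple of $m_0$. Let $x$ be the first $T_m$ input letters and $y$ the first $m$ output letters, and put $Z_m=\theta(x)\nu(y)/(\mu(x)\tilde\nu(y))$. Then
\[
\Ex Z_m=\sum_{|y|=m}P_\theta(y)\nu(y)/\tilde\nu(y)\le1.
\]
By Markov's inequality and Borel--Cantelli, almost surely $Z_m\le m^2$ for large $m$. The input and the output are both i.i.d., so by the strong law
\[
\ln Z_m=m(\KL\nu{\tilde\nu}+o(1))-T_m(\KL\mu\theta+o(1)).
\]
This proves the claim along multiples of $m_0$. The rest follows because $T_m$ is nondecreasing.
\end{proof}

\begin{theorem}\label{thm:converse}
Almost surely, $\liminf_m T_m/m\ge\kappa$.
\end{theorem}

\begin{proof}
The identity $A(\mu)=B(\mu)\nu(y)$ from Lemma~\ref{lem:forest} is a relation of $\lambda$. Hence $P_{\mu'}(y)=\nu'(y)$ for every conjugate, and Lemma~\ref{lem:wald} gives the bound $\kappa_D$.

Let $x$ and $y$ be as in the preceding proof. Expand $\nu(y)=P_\mu(y)$ according to the first $|x|$ input letters. The word $x$ contributes $\mu(x)$, and by Lemma~\ref{lem:forest} every other word contributes an element of $\Sf\cup\{0\}$. Therefore $\mu(x)\le\nu(y)$, and on any branch the order of $\nu'(y)$ is at most the order of $\mu'(x)$. By the strong law these inequalities become
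\[
m(H(\nu)+o(1))\le T_m(H(\mu)+o(1)),\qquad m(\nu\cdot u+o(1))\le T_m(\mu\cdot u+o(1)).
\]
They give the bounds $\kappa_H$ and $\kappa_B$.
\end{proof}

This proves Theorem~\ref{thm:main}(i). Applied to the direct sampler, it also shows that $\kappa<\infty$. The next result gives $\eta-\Eff_k=\Omega(1/k)$ in part (ii).

\begin{theorem}\label{thm:slow}
If the pair is slow and $N$ is large, every reduction with at most $N$ states satisfies $\liminf_mT_m/m\ge\kappa+\Omega(1/\ln N)$ almost surely.
\end{theorem}

\begin{proof}
Take a branch satisfying \eqref{eq:slow} and put $t=N^{-5}$. Let $\theta$ be the distribution proportional to $|\mu'(t)|$, and let $\tilde\nu=|\nu'(t)|$. Then $\mu'_a(t)=\theta_a(1+O(t))$.

If $|y|\le2N^3$, the polynomials of Lemma~\ref{lem:forest} have degree at most $2N^4$. Their coefficients are nonnegative, so their values at $\mu'(t)$ and at $\theta$ agree up to a factor $1+O(1/N)$. Since $A(\mu')=B(\mu')\nu'(y)$, we obtain
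\begin{equation}\label{eq:short}
P_\theta(y)\le2\tilde\nu(y)\qquad(|y|\le2N^3).
\end{equation}

To extend this to long words, consider the moment when some output letter is emitted. Given the input so far, the law of the remaining output depends only on the current transition and the position of that letter in the word it emits. The same transition is the last one on some input $x_0$ of length at most $N$. Let $y_0$ be the output on $x_0$ up to that position. From $\mu(x_0)\le\nu(y_0)$ we get $|y_0|=O(N)$. So under $\theta$, the conditional probability that the next $N^3$ letters form $y$ is at most
\[
P_\theta(y_0y)/\theta(x_0)\le e^{O(N\ln N)}\tilde\nu(y),
\]
by \eqref{eq:short}. Multiplying over blocks, we see that Lemma~\ref{lem:wald} applies with $m_0=N^3$ and with $\tilde\nu$ scaled by $e^{O(N^{-2}\ln N)}$. Thus
\[
\liminf_m\frac{T_m}m\ge\kappa+\frac{\KL\nu{\tilde\nu}-\kappa\,\KL\mu\theta-o(1)}{\KL\mu\theta}.
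\]
By \eqref{eq:excess} the numerator has a positive limit as $N\to\infty$, and the denominator is $\Theta(\ln N)$.
\end{proof}

\subsection{Bounded Monomials}\label{sec:mono}

Our protocols will use coins whose biases are proportional to monomials $\lambda^g=\prod_j\lambda_j^{g_j}$ in which some exponents are negative. Here we show that such a coin is available whenever the monomial stays bounded on every branch.

Let $I\subseteq\mathbb Q[X_a:a\in\Sigma]$ be generated by the homogeneous relations of $\mu$, and let $V$ be its complex zero set. A nonzero $F\in I$, scaled to have integer coefficients, is a difference $F_+-F_-$ of positive polynomials with no common monomial. For a nonzero polynomial $F$ and $u\in\mathbb R^\Sigma$, let $\tau_F(u)$ be the least weight $h\cdot u$ of an exponent $h$ of $F$. Let $\ini_uF$ be the sum of the terms of that weight, and let $\ini_uI$ be the ideal generated by all $\ini_uF$ with $F\in I$. We use four standard facts.
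\begin{enumerate}
\item[(F1)] There is a finite set $\mathcal G\subseteq I$ of forms such that $\{\ini_uF:F\in\mathcal G\}$ generates $\ini_uI$ for every $u$. This is a universal Gr\"obner basis \cite[Ch.~1]{St}.
\item[(F2)] For integral $u$, the zero set of $\ini_uI$ is the fiber at $s=0$ of the closure of $\{(s,\theta):s\ne0,\ (s^{u_a}\theta_a)_a\in V\}$ \cite[Thm.~15.17]{Eis}.
\item[(F3)] (Curve selection.) Every point in the Zariski closure of a constructible subset of $\mathbb C^d$ is the value at $t=0$ of a holomorphic arc that lies in the subset for $t\ne0$.
\item[(F4)] (P\'olya \cite[\S2.24]{HLP}.) A form that is strictly positive on the closed simplex has strictly positive coefficients after multiplication by a high power of the sum of the variables.
\end{enumerate}

Call a form $B=\sum_hB_hX^h$ \emph{adapted} if it is a product of positive forms that include $\sum_aX_a$ and $F_++F_-$ for every $F\in\mathcal G$. Given such a form, let $\mathcal A$ be its set of exponents and $\mathcal A_u$ the set of those of least $u$-weight. Put
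\[
\pi(\theta)=(B_h\theta^h/B(\theta))_{h\in\mathcal A},
\]
and let $W_B$ be the set of nonnegative real vectors satisfying the relations of $\pi(\mu)$.

\begin{lemma}\label{lem:branch}
Let $B$ be adapted and $z\in W_B$. Then $\supp z=\mathcal A_u$ for some $u\in\mathbb Z^\Sigma$. For every such $u$ there is a branch with $\pi(\mu'(t))\to z$ whose orders on $\Sigma$ are $eu_a+l$, for some integers $e\ge1$ and $l$.
\end{lemma}

\begin{proof}
Let $V^\circ$ be the part of $V$ where $B$ and all coordinates are nonzero. The Zariski closure of $\pi(V^\circ)$ is defined over $\mathbb Q$ and contains $\pi(\mu)$, so it contains $z$. Since $\pi$ is invariant under scaling, $(0,z)$ lies in the closure of the graph of $\pi$ over $V^\circ$. By (F3) there is an arc $\theta_a(t)=c_at^{v_a}(1+O(t))$ in $V^\circ$, with complex $c_a\ne0$, such that $\pi(\theta(t))\to z$.

It follows that $\supp z=\mathcal A_v$ and that $z_h$ is proportional to $B_hc^h$ on this set. As $z$ is nonnegative, the numbers $c^h$ with $h\in\mathcal A_v$ all have the same argument. An exponent of a product of positive forms has least weight exactly when it is a sum of least-weight exponents of the factors. Hence for $F\in\mathcal G$, all monomials of $\ini_vF$ have the same argument at $c$. Since $\ini_vF$ vanishes at $c$, it also vanishes at $|c|$.

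If $\mathcal A_u=\mathcal A_v$, the same remark on products gives $\ini_uF=\ini_vF$ for $F\in\mathcal G$. By (F1), $|c|$ is then a zero of $\ini_uI$. By (F2) and (F3), there is an arc $(s(t),\tilde\theta(t))$ tending to $(0,|c|)$ with $s(t)\ne0$ and $(s(t)^{u_a}\tilde\theta_a(t))_a\in V$ for $t\ne0$. Reparametrize so that $s(t)=t^e$. This point of $V$ then has leading terms $|c_a|t^{eu_a}$. Dividing by the sum of its coordinates gives the required branch.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\mathcal C$ be the set of $g\in\mathbb R^{\Sigma\cup\Gamma}$ such that $\sum_jg_ju_j\ge0$ for every branch. Then $\mathcal C$ is a rational polyhedral cone. For each integral $g\in\mathcal C$ there is an integer $C$ with $C-\lambda^g\in\Sf$.
\end{lemma}

\begin{proof}
Fix an adapted $B$. Let $Z\subseteq\mathbb R^\Sigma$ be the closure of the set of vectors $(eu_a+l)_a$, where $u$ gives the orders of a branch and $e\ge0$ and $l$ are real. We first describe $Z$ by a single equation.

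Call a set $\mathcal F=\mathcal A_u$ \emph{vacant} if it contains the support of no point of $W_B$. Homogenize generators of the relations of $\pi(\mu)$ to a common degree using $\sum_hz_h$, and add their squares. If $\mathcal F$ is vacant, the resulting form is strictly positive on the simplex with coordinates in $\mathcal F$. By (F4), after multiplication by a power of $\sum_hz_h$, all its monomials involving only those coordinates have positive coefficients. Substituting $z_h=B_hX^h$ gives a form $F\in I$ with $\tau_{F_+}(u)<\tau_{F_-}(u)$ whenever $\mathcal A_u=\mathcal F$. Choose one such $F$ for each vacant set, and put
\[
\Psi=\sum_F|\tau_{F_+}-\tau_{F_-}|.
\]

We claim that $Z$ is the zero set of $\Psi$. Since $F_+=F_-$ on every branch, $\Psi$ vanishes on $Z$. Conversely, suppose $\Psi(u)=0$. Then $\mathcal A_u$ is not vacant, so it contains $\supp z=\mathcal A_v$ for some $z\in W_B$. The set $\{u':\mathcal A_{u'}=\mathcal A_v\}$ is given by rational linear equations and strict inequalities. Its rational points lie in $Z$ by Lemma~\ref{lem:branch}, hence so do all its points. It contains $u+sv$ for all $s>0$, so $u\in Z$.

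Write each $\lambda_j$ as $A_j(\mu)/A_j'(\mu)$ with positive forms of equal degree, and put $f_j=\tau_{A_j}-\tau_{A_j'}$. On a branch, $f_j$ computes the order of $\lambda'_j$ from the orders on $\Sigma$. So $g\in\mathcal C$ if and only if $\sum_jg_jf_j\ge0$ on $Z$. Subdivide $\mathbb R^\Sigma$ into finitely many pointed rational cones on which $\Psi$ and all $f_j$ are linear. As $\Psi\ge0$, it suffices to test the inequality on those extreme rays of these cones on which $\Psi$ vanishes. This proves the first assertion. Testing on the remaining rays shows that for $g\in\mathcal C$ there is an integer $L\ge0$ with
\begin{equation}\label{eq:penalty}
\textstyle\sum_jg_jf_j+L\Psi\ge0\quad\text{on }\mathbb R^\Sigma.
\end{equation}

Let $g\in\mathcal C$ be integral. Then $\lambda^g=G(\mu)/G'(\mu)$ for positive forms with $\tau_G-\tau_{G'}=\sum_jg_jf_j$. The forms $R=\prod_F4F_+F_-$ and $R'=\prod_F(F_++F_-)^2$ satisfy $R(\mu)=R'(\mu)$ and $\tau_R-\tau_{R'}=\Psi$. Put $P=GR^L$ and $Q=G'R'^L$. Then $\lambda^g=P(\mu)/Q(\mu)$, and \eqref{eq:penalty} says that $\tau_P\ge\tau_Q$ everywhere.

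Consequently each exponent $h$ of $P$ is a rational convex combination of exponents of $Q$, so $X^{dh}$ occurs in $Q^d$ for some $d\ge1$. Then
\[
2Q-X^h=\frac{(2Q)^d-X^{dh}}{\sum_{i<d}(2Q)^iX^{(d-1-i)h}}
\]
is a quotient of positive polynomials. Sum over the terms of $P$, evaluate at $\mu$, and divide by $Q(\mu)$. This gives $C-\lambda^g\in\Sf$ with $C=2P(1,\dots,1)$.
\end{proof}

\subsection{Coins from Polynomials}

Let $P$ be a polynomial on $[0,1]^q$ with supremum norm $\|P\|$. If $P$ has degree at most $N$ in each variable, it has unique \emph{Bernstein coefficients} $b(\ell)$ of order $N$. They are defined by $P(z)=\Ex\,b(\ell)$, where the $\ell_i$ are independent binomial variables with parameters $N$ and $z_i$. If they are rational and lie in $[0,1]$, we can toss a $P(z)$-coin by tossing each $z_i$-coin $N$ times and then making a rational choice.

\begin{lemma}\label{lem:bern}
Let $P$ have degree at most $d$ in each variable.
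\begin{enumerate}
\item[(i)] If $N\ge qd^4$, then $|b(\ell)-P(\ell/N)|\le qd^4\|P\|/N$.
\item[(ii)] Let $\delta,\Lambda>0$, and suppose that $0\le P\le5\delta$ and $|\partial_i^2P|\le\Lambda$ on the cube for all $i$. Put $N_j=2^j\lceil2q\Lambda/\delta\rceil$, and let $J\ge1$ be least with $N_{J-1}\ge qd^4$. Then
\[
P+\delta/2=\sum_{j=0}^J\omega_jQ_j,\qquad\omega_0=6\delta,\quad\omega_j=2q\Lambda/N_j\ \ (j\ge1),
\]
where $Q_j$ has Bernstein coefficients of order $N_j$ in $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_i\in[0,1]$ be independent, with means $z_i$ and variances at most $1/(4N)$. Taylor's theorem, applied to one variable at a time, gives
\begin{equation}\label{eq:taylor}
|\Ex P(Z)-P(z)|\le\frac q{8N}\max_i\|\partial_i^2P\|.
\end{equation}
This applies to the Bernstein operator $\mathsf B_NP(z)=\Ex P(\ell/N)$, which does not increase degrees. Markov's inequality for polynomials states that $\|f'\|\le2d^2\|f\|/s$ for $f$ of degree $d$ on an interval of length $s$. So $\mathsf B_N-\Id$ has norm at most $qd^4/(2N)\le1/2$ on polynomials of degree at most $d$ in each variable. Therefore $\|\mathsf B_N^{-1}-\Id\|\le qd^4/N$. Since $b(\ell)=(\mathsf B_N^{-1}P)(\ell/N)$, part (i) follows.

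For (ii), let $R_j=\mathsf B_{N_j}P-\mathsf B_{N_{j-1}}P$ for $1\le j<J$, and $R_J=P-\mathsf B_{N_{J-1}}P$. For $j<J$, the coefficient of order $N_j$ of $R_j$ at $\ell$ is $P(\ell/N_j)-\Ex P(Z)$. Here $Z_i$ is the frequency of heads in a random half of $N_j$ tosses containing $\ell_i$ heads. By \eqref{eq:taylor} this coefficient is at most $\omega_j/2$ in absolute value. The same holds for $j=J$, by \eqref{eq:taylor} and part (i).

Take $Q_j=1/2+R_j/\omega_j$ for $j\ge1$. What remains is
\[
\textstyle\omega_0Q_0=\mathsf B_{N_0}P+\delta/2-\sum_{j\ge1}\omega_j/2.
\]
Its coefficients lie in $[0,6\delta]$ because $\sum_{j\ge1}\omega_j\le\delta$.
\end{proof}

\section{Reductions}\label{sec:red}

Fix a feasible pair. For each large $m$ we construct a reduction with $m^{O(1)}$ states that emits $m$ letters per round. The parameters are
\[
\gamma=\tfrac1{100},\qquad
\eps=\begin{cases}1/\ln m&\text{if the pair is slow,}\\ m^{-\gamma}&\text{otherwise,}\end{cases}\qquad
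n=\lceil(\kappa+\eps)m\rceil.
\]
The \emph{type} of a word is its vector of letter counts. In this section $x$ and $y$ denote types of words in $\Sigma^n$ and $\Gamma^m$. Their distributions are $M_\mu(x)=\binom nx\mu^x$ and $M_\nu(y)=\binom my\nu^y$.

Intuitively, a random word consists of its type and a uniformly random arrangement of its letters. The arrangement carries almost all of the entropy, and it can be passed from input to output without being stored. The type is small enough to store, and it carries all the dependence on the distribution. We convert the two parts separately.

\subsection{Arrangements $\Rightarrow$ Bits $\Rightarrow$ Arrangements}\label{sec:words}

The first lemma is the construction of \cite{BCG}, written for a general alphabet. The second uses randomness recycling \cite{DS1}.

\begin{lemma}\label{lem:extract}
An automaton with $n^{O(1)}$ states can read $n$ letters, retain their type $x$, and emit a random number $L$ of bits that are uniformly distributed given $x$ and $L$. Moreover, $\Ex(\log_2\binom nx-L)^+=O(1)$.
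\end{lemma}

\begin{proof}
After $i$ letters there is a state $(x,\ell)$ for each type $x$ of length $i$ and each power $2^\ell$ in the binary expansion of $\binom ix$. We maintain the invariant that the inputs leading to $(x,\ell)$ correspond bijectively, through their outputs, to $\{0,1\}^\ell$.

To define the transitions into a type $x$, start with one group for each pair of a predecessor state $(x',\ell)$ and a letter completing $x'$ to $x$. That group accounts for $2^\ell$ inputs. While two groups have the same size, merge them, appending $0$ to the outputs of the transitions in one and $1$ to those in the other. The final sizes are distinct powers of two with sum $\binom ix$, and they define the new states.

Inputs of the same type are equally likely, so the bits are uniform. Distinct powers of two below $2^{-s}\binom nx$ sum to less than $2^{1-s}\binom nx$, which gives the estimate.
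\end{proof}

\begin{lemma}\label{lem:arrange}
Given a type $y$, an automaton with $m^{O(1)}$ states can emit a uniformly random word of that type using $L'$ fair bits, where $\Ex(L'-\log_2\binom my)^+=O(\log m)$.
\end{lemma}

\begin{proof}
Keep the remaining counts $y_b$, their sum $s$, and a pair $(Z,R)$, initially $(0,1)$. Given the letters emitted and the resets made so far, $Z$ will be uniform on $\{0,\dots,R-1\}$.

While $R<m^3$, double $R$ and append a fair bit to $Z$. Put $d=\lfloor R/s\rfloor$. If $Z\ge sd$, which has probability at most $m^{-2}$, reset the pair to $(0,1)$ and try again. Otherwise split $[0,sd)$ into intervals of lengths $dy_b$ and emit the letter $b$ whose interval contains $Z$. Replace $(Z,R)$ by the offset in that interval and its length, and decrement $y_b$.

Each letter is emitted with probability $y_b/s$, as required. Each bit raises $\log_2R$ by $1$, each letter lowers it by $\log_2(s/y_b)+O(m^{-2})$, and each reset lowers it by $O(\log m)$. The terms $\log_2(s/y_b)$ sum to $\log_2\binom my$. Since $R<2m^3$ throughout and the expected number of resets is $O(1/m)$, the estimate follows.
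\end{proof}

\subsection{Auxiliary Coins}\label{sec:coins}

We now choose a finite list of coins, independent of $m$. Let $g_1,\dots,g_{q_0}$ be integral generators of the cone $\mathcal C$, including all unit vectors. By Lemma~\ref{lem:cone} there are integers $C_i$ such that $w_i=\lambda^{g_i}/C_i$ and $1-w_i$ both lie in $\Sf$. For unit vectors take $C_i=1$, so that the $\mu_a$ and $\nu_b$ are among the $w_i$.

Write $w_i=A_i(\mu)/(A_i+A_i')(\mu)$ with positive forms of equal degree. Choose an adapted $B$ having every $A_i+A_i'$ among its factors, and append the entries of $\pi(\mu)$ to the list. Call the result $w=(w_1,\dots,w_q)$. The direct sampler tosses a $w_i$-coin at constant expected cost.

Let $W$ be the set of points of $[0,1]^q$ satisfying the relations of $w$. Call $z\in W$ \emph{positive} if its coordinates corresponding to $\mu$ are positive. Its coordinates corresponding to $\lambda$ then form a conjugate $\lambda'$, and $z_i$ is the value of $w_i$ at that conjugate.

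The vector $(\kappa\mu,-\nu)$ lies in $\mathcal C$. The vector $(\mu,0)$ lies in the interior of $\mathcal C$, because all orders of a branch are $O(\mu\cdot u)$. Hence
\[
(\kappa\mu,-\nu)=\sum_{i\le q_0}\alpha_ig_i,\qquad(\mu,0)=\sum_{i\le q_0}\beta_ig_i,\qquad\alpha_i\ge0,\quad\beta_i>0.
\]
Put $E(z)=\prod_{i\le q_0}(z_i/w_i)^{\alpha_i}$, with $0^0=1$. This function is H\"older continuous on the cube.

\begin{lemma}\label{lem:E}
If the pair is not slow, then $E\le1$ on $W$.
\end{lemma}

\begin{proof}
Each $w_i$ is a rational linear combination of the entries of $\pi(\mu)$. So by Lemma~\ref{lem:branch}, any $z\in W$ is the limit of the values $w'(t)$ of $w$ along a branch. Now $\ln E(|w'(t)|)$ is the left side of \eqref{eq:excess}, whose limit is not positive.
\end{proof}

The point $w$ is a generic point of the variety over $\mathbb Q$ defined by its relations, so it is a nonsingular point. Thus near $w$, the set $W$ is a smooth manifold $\{F=0\}$, where $F$ is a vector of relations of $w$ whose derivative $F'(w)$ is surjective.

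\subsection{Type $\Rightarrow$ Type, Approximately}

Put
\[
\delta=1/\lceil m^{1/4}\rceil,\qquad r=m^{-1/2+\gamma},\qquad\Delta=m^{1/2+2\gamma}.
\]
Let $\mathcal B(s)$ be the set of real points $z$ with $\|z-w\|_\infty\le s$. Call $x$ \emph{typical} if $\|x-n\mu\|_\infty\le\Delta$, and $y$ \emph{typical} if $\|y-m\nu\|_\infty\le2mr$. All estimates below hold for large $m$, uniformly over typical types.

For typical $x$ and $y$, we have $(x,-y)=\sum_im(\alpha_i+\eps\beta_i)g_i+O(\Delta)$. Round the coefficients to integers and absorb the error in the coefficients of the unit vectors. Since $\Delta=o(\eps m)$, this gives positive integers $e_i=e_i(x,y)$ with
\begin{equation}\label{eq:exps}
(x,-y)=\sum_{i\le q_0}e_ig_i,\qquad e_i-m\alpha_i=(1+o(1))\,\eps m\beta_i.
\end{equation}

Our first attempt at conversion maps $x$ to $y$ with a probability $K(x,y)$ that is zero unless both types are typical. For typical $y$, define the polynomial
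\[
\rho_y(z)=\sum_{x\text{ typical}}K(x,y)\binom nx\binom my^{-1}\prod_{i\le q_0}(C_iz_i)^{e_i(x,y)}.
\]
It has nonnegative coefficients and degree $O(m)$. At a positive point of $W$,
\begin{equation}\label{eq:rho}
\rho_y(z)=\sum_xM_{\mu'}(x)K(x,y)\big/M_{\nu'}(y).
\end{equation}
So $\rho_y$ is the fraction of the required probability of $y$ that $K$ supplies.

\begin{lemma}\label{lem:kernel}
There are nonnegative multiples $K(x,y)$ of $2^{-m}$ with $\sum_yK(x,y)\le1$ such that, for typical $y$,
\begin{enumerate}
\item[(i)] $\rho_y\le1-2\delta$ at all positive points of $W$;
\item[(ii)] $\rho_y\ge1-4\delta$ on $W\cap\mathcal B(Cr)$, for any fixed $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the spaces of zero-sum vectors on $\Sigma$ and $\Gamma$ the Euclidean norms with squares $\sum_ah_a^2/\mu_a$ and $\sum_bh_b^2/\nu_b$. Expand the inequality $\KL\nu{\nu'}\le\kappa\,\KL\mu{\mu'}$ along curves in $W$ through $w$. It shows that every tangent vector $h$ satisfies $\|h_\Gamma\|^2\le\kappa\|h_\Sigma\|^2$. So $h_\Sigma\mapsto h_\Gamma$ is a well-defined linear map. Extend it by zero on the orthogonal complement of its domain, and call it $G_0$. Then $\|G_0\|^2\le\kappa$. A positive point of $W$ is a smooth function of its $\mu'$, so for $\mu'$ near $\mu$,
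\[
\nu'-\nu=G_0(\mu'-\mu)+O(\|\mu'-\mu\|^2).
\]

Let $G=\sqrt{m/n}\,G_0$, so that $\|G\|^2\le\kappa/(\kappa+\eps)$. Let $\varphi$ denote the standard Gaussian density on either space. Let $\varphi_1$ and $\varphi_2$ be the centered Gaussian densities with covariances $\Id-GG^*$ and $\Id-G^*G$. Their eigenvalues lie between $\Omega(\eps)$ and $1$. Factoring a joint Gaussian density in two ways gives, for all $v$,
\begin{equation}\label{eq:gauss}
\varphi(X-v)\,\varphi_1(Y-GX)=\varphi(Y-Gv)\,\varphi_2\bigl(X-v-G^*(Y-Gv)\bigr).
\end{equation}

The points $X=(x-n\mu)/\sqrt n$ and $Y=(y-m\nu)/\sqrt m$ lie in translated lattices, with cell volumes $\sigma_\Sigma$ and $\sigma_\Gamma$. Replacing a translate of $\varphi_1$ or $\varphi_2$ on each cell by its value at the lattice point changes it by $O((\eps m)^{-1/2})=o(\delta)$ in $L^1$. Indeed, the cells have that diameter after the density is rescaled to a standard one.

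For typical types, let $K(x,y)$ be
\[
(1-3\delta)\,\sigma_\Gamma\,\varphi_1(Y-GX),
\]
rounded down to a multiple of $2^{-m}$. Then $\sum_yK(x,y)\le1$. The unrounded values are at least $e^{-O(m^{5\gamma})}$, so the relative rounding error is $o(\delta)$.

Take a positive $z\in W$ and put $s=\max_a|\ln(\mu_a'/\mu_a)|$. Suppose first that $s\le m^{-1/2+4\gamma}$, and let $v=\sqrt n(\mu'-\mu)$. Then $X$, $Y$, and $v$ are $O(m^{4\gamma})$, and $\sqrt m(\nu'-\nu)=Gv+O(m^{-1/2+8\gamma})$. Stirling's formula gives
\[
M_{\mu'}(x)=(1+o(\delta))\,\sigma_\Sigma\,\varphi(X-v),\qquad M_{\nu'}(y)=(1+o(\delta))\,\sigma_\Gamma\,\varphi(Y-Gv),
\]
the relative errors being $O(m^{-1/2+12\gamma})$. By \eqref{eq:rho} and \eqref{eq:gauss},
\[
\rho_y(z)=(1-3\delta+o(\delta))\sum_{x\text{ typical}}\sigma_\Sigma\,\varphi_2\bigl(X-v-G^*(Y-Gv)\bigr).
\]
The sum is at most $1+o(\delta)$, which proves (i) in this case. If $z\in\mathcal B(Cr)$, the center of this Gaussian is $O(m^\gamma)$, while the typical $X$ include all lattice points in a ball of radius $\Omega(m^{2\gamma})$. The sum is then $1+o(\delta)$, which proves (ii).

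Now suppose that $s>m^{-1/2+4\gamma}$. With $s_a=\ln(\mu'_a/\mu_a)$,
\[
\KL\mu{\mu'}=\sum_a\mu_a(e^{s_a}-1-s_a)=\Omega(\min(s,s^2)).
\]
Also $|\ln(\nu_b'/\nu_b)|=O(s)$, because $\nu_b$ is a quotient of positive polynomials in $\mu$. The logarithm of the ratio of a term of $\rho_y(z)$ to the same term of $\rho_y(w)$ is therefore
\[
m\KL\nu{\nu'}-n\KL\mu{\mu'}+O(\Delta s)\le-\Omega(\eps m\min(s,s^2))+O(\Delta s).
\]
This is negative, since $\eps m\min(1,s)\ge m^{1/2+3\gamma}$. Hence $\rho_y(z)\le\rho_y(w)\le1-2\delta$.
\end{proof}

\subsection{Type $\Rightarrow$ Type, Exactly}

It remains to supply the missing probability $M_\nu(y)(1-\rho_y(w))$ at a cost of $o(m)$ letters. We cannot apply Lemma~\ref{lem:bern} to $1-\rho_y$, because $\rho_y$ can be exponentially large off $W$. We therefore modify it without changing its value at $w$.

A rational polynomial has \emph{polynomial size} if its degree and the bit lengths of its coefficients are $m^{O(1)}$. A quantity is \emph{negligible} if it is $O(m^{-C})$ for every $C$.

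Let $m'=\lceil m^{1-\gamma}\rceil$. The \emph{test} tosses each of $q$ coins $m'$ times, and passes if the vector of frequencies lies in $\mathcal B(r)$. Let $U(z)$ be the probability that it passes when the biases are $z$. This is a polynomial with integer coefficients. By Hoeffding's inequality, $1-U(w)$ is negligible, and so is $U$ on the cube outside $\mathcal B(2r)$.

\begin{lemma}\label{lem:xi}
For each typical $y$ there is a polynomial $\xi_y$ of polynomial size with $\xi_y(w)=1-\delta/2-\rho_y(w)$ such that, on $[0,1]^q$,
\[
\delta/4\le\xi_y\le1-\delta/4,\qquad0\le U\xi_y\le5\delta,\qquad|\partial_i^2(U\xi_y)|\le m^{1-2\gamma}.
\]
\end{lemma}

\begin{proof}
We construct one substitute for $\rho_y$ that is bounded on the whole cube and another that is nearly constant close to $w$, and then join them. Note that $|\rho_y|\le e^{O(m)}$ on every fixed bounded set, by termwise comparison with $\rho_y(w)$.

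\emph{The global substitute.} We claim that for a suitable constant $a_2$, we have $\rho_y(z)\le1-\delta$ whenever $z$ is in the cube and within $m^{-a_2}$ of a point $\bar z\in W$. We choose a large constant $a_1$ first and then $a_2\ge a_1+2$.

If $\bar z_i\ge m^{-a_1}$ for all $i\le q_0$, then $\bar z$ is positive and $\rho_y(z)\le(1+m^{-2})^{O(m)}\rho_y(\bar z)$. The claim follows from Lemma~\ref{lem:kernel}(i). Otherwise $z_i\le2m^{-a_1}$ for some $i\le q_0$, and \eqref{eq:exps} gives
\begin{equation}\label{eq:boundary}
\prod_{i\le q_0}(z_i/w_i)^{e_i}\le E(z)^m\exp\bigl(O(\eps m)-a_1\,\Omega(\eps m\ln m)\bigr).
\end{equation}
If the pair is slow, then $\eps\ln m=1$ and $E(z)^m\le e^{O(m)}$, so the right side is at most $1$ for large $a_1$. If it is not slow, Lemma~\ref{lem:E} and H\"older continuity give $E(z)^m=O(1)$ for large $a_2$, with the same conclusion. In both cases $\rho_y(z)\le\rho_y(w)$, and the claim is proved. This is the only step of the construction that distinguishes the two cases.

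Let $\psi$ be the sum of squares of generators of the relations of $w$, scaled by a rational constant so that $\psi\le1$ on the cube. The {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR} bounds $\psi$ below on the cube by a constant times a fixed power of the distance to $W$. Hence for some integer $M=m^{O(1)}$, we have $(1-\psi)^M\le e^{-m^2}$ at all points of the cube not covered by the claim. The polynomial
\[
\rho^{\rm glob}=(1-\psi)^M\rho_y
\]
therefore has values in $[0,1-\delta]$ on the cube, and it agrees with $\rho_y$ at $w$.

\emph{The local substitute.} Recall the local equations $F=0$ of $W$ from \S\ref{sec:coins}. Let $R$ be a rational matrix with entries of $O(\log m)$ bits that is within $1/m$ of a fixed right inverse of $F'(w)$. At distance $O(r)$ from $w$, the Newton step $z\mapsto z-RF(z)$ moves $z$ by $O(\|F(z)\|)$ and multiplies $\|F(z)\|$ by $O(r)$. Let $\Phi$ consist of two such steps, and put
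\[
\rho^{\rm loc}=\rho_y\circ\Phi.
\]
Then $\Phi(w)=w$, and $\Phi$ maps $\mathcal B(6r)$ to within $O(r^3)$ of $W\cap\mathcal B(O(r))$. Near $w$, the function $\ln\rho_y$ has Lipschitz constant $O(m)$. Since $mr^3=o(\delta)$, Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:loc}
1-5\delta\le\rho^{\rm loc}\le1-\delta\quad\text{on }\mathcal B(6r).
\end{equation}

We also need a bound at complex points. Each term of $\rho^{\rm loc}$ is a positive constant times $\exp(f\circ\Phi)$, where $f(z)=\sum_ie_i\ln z_i$. On $W$, up to a constant,
\[
\textstyle f=\sum_ax_a\ln\mu_a'-\sum_by_b\ln\nu_b'.
\]
A tangent vector to $W$ sums to zero on $\Sigma$ and on $\Gamma$, and $x$ and $y$ are typical. So the derivative of $f$ at $w$ along a unit tangent vector is $O(\Delta)$. The matrix $\Phi'(w)$ is within $O(1/m)$ of a fixed projection onto the tangent space, so the full gradient of $f\circ\Phi$ at $w$ is $O(\Delta)$. Its second derivatives are $O(m)$ in a fixed complex neighborhood of $w$. Hence its gradient is $O(\Delta+mr)=O(\Delta)$ within complex distance $5r$ of $w$.

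Now take $z\in\mathcal B(3r)$ and add to one coordinate a complex number $\zeta$ with $|\zeta|\le1/\Delta$. Each term of $\rho^{\rm loc}$ changes by a bounded factor, so $|\rho^{\rm loc}|=O(1)$ at the new point. There also $|U|\le(|z_i+\zeta|+|1-z_i-\zeta|)^{m'}=(1+O(\Delta^{-2}))^{m'}=O(1)$. Thus
\[
P_0=U\cdot(1-\delta/2-\rho^{\rm loc}),
\]
as a function of $\zeta$, is $O(1)$ on this disk, and by \eqref{eq:loc} it is $O(\delta)$ for real $\zeta$. By Cauchy's estimate its third derivative is $O(\Delta^3)$ for $|\zeta|\le1/(2\Delta)$. A second difference with step $s=\delta^{1/3}/\Delta$ now gives
\begin{equation}\label{eq:second}
|\partial_i^2P_0(z)|=O(\delta/s^2+s\Delta^3)=O(\delta^{1/3}\Delta^2)=o(m^{1-2\gamma}).
\end{equation}

\emph{Joining the two.} Define $\tilde U$ like $U$, but with $m^3$ tosses and radius $5r$. On the cube, $1-\tilde U\le e^{-m^2}$ inside $\mathcal B(4r)$ and $\tilde U\le e^{-m^2}$ outside $\mathcal B(6r)$. Put
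\[
\xi_y=1-\delta/2-\tilde U\rho^{\rm loc}-(1-\tilde U)\rho^{\rm glob}.
\]
This has polynomial size and the required value at $w$. The bounds on $\xi_y$ follow from \eqref{eq:loc} inside $\mathcal B(6r)$, and from the negligibility of $\tilde U\rho^{\rm loc}$ outside it.

The polynomial $U\xi_y$ is negligible outside $\mathcal B(2r)$, and it differs negligibly from $P_0$ on $\mathcal B(4r)$. With \eqref{eq:loc}, this gives $U\xi_y\le5\delta$. Markov's inequality on segments of length $r$ loses only a factor $m^{O(1)}$. So $\partial_i^2(U\xi_y)$ is negligible outside $\mathcal B(3r)$ and differs negligibly from $\partial_i^2P_0$ inside it. Now apply \eqref{eq:second}.
\end{proof}

\begin{theorem}\label{thm:type}
There is an automaton with $m^{O(1)}$ states that, given a type distributed as $M_\mu$ and further independent input letters, returns a type distributed exactly as $M_\nu$. The expected number of further letters it reads is $O(m^{1-\gamma})$.
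\end{theorem}

\begin{proof}
Given $x$, return $y$ with probability $K(x,y)$. This returns $y$ with overall probability $M_\nu(y)\rho_y(w)$, where we put $\rho_y=0$ for atypical $y$. If nothing is returned, we turn to the following weighted \emph{trials}. Each uses fresh input, and either returns a type or fails. To \emph{draw} a type means to count the results of $m$ calls to the direct sampler for $\nu$.

\emph{Trial A, of weight $2$.} Begin to draw a type, but fail at once if the frequencies of the first $m'$ letters are all within $r$ of $\nu$. Given a final type $y$, let $s_y$ be the conditional probability of surviving this check. It is rational, and by Chebyshev's inequality $s_y\ge1/2$ when $y$ is atypical. If the completed type is atypical, return it with probability $1/(2s_y)$. Each atypical $y$ is thus returned with probability $M_\nu(y)/2$. The check is survived with probability $O(1/(m'r^2))=O(m^{-\gamma})$, so the expected cost is $O(m^{1-\gamma})$.

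\emph{Trial B, of weight $1$.} Run the test on the coins $w$, and fail if it passes. Otherwise draw $y$, and if it is typical, return it with probability $\xi_y(w)$. By Lemmas~\ref{lem:bern}(i) and~\ref{lem:xi}, this last step takes $m^{O(1)}$ tosses. It is reached with negligible probability, so the expected cost is $O(m^{1-\gamma})$.

\emph{Trials C$_j$, of weights $\omega_j$.} Apply Lemma~\ref{lem:bern}(ii) to $U\xi_y$, with $\Lambda=\lceil m^{1-2\gamma}\rceil$ and a degree bound common to all $y$. This gives $U\xi_y+\delta/2=\sum_j\omega_jQ_{y,j}$, with $O(\log m)$ terms and with $\omega_j$ and $N_j$ independent of $y$. Trial C$_j$ draws $y$, and if it is typical, returns it with probability $Q_{y,j}(w)$. The weighted sum of the expected costs is
\[
\textstyle O\bigl(\sum_j\omega_j(m+N_j)\bigr)=O(\delta m+\Lambda\log m)=O(m^{1-\gamma}).
\]

For typical $y$, the weighted sum of the probabilities of returning $y$ is
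\[
M_\nu(y)\bigl((1-U(w))\xi_y(w)+U(w)\xi_y(w)+\delta/2\bigr)=M_\nu(y)(1-\rho_y(w)).
\]
By Trial A, the same formula holds for atypical $y$.

Let $\omega=O(1)$ be the total weight. If the first step returns nothing, repeatedly choose a trial with probability proportional to its weight, until one succeeds. The first step fails with probability $\sigma=\sum_yM_\nu(y)(1-\rho_y(w))>0$, and each repetition succeeds with probability $\sigma/\omega$. So the repetitions contribute exactly $M_\nu(y)(1-\rho_y(w))$ to the probability of $y$, and the total is $M_\nu(y)$. The expected number of repetitions is $\sigma\cdot\omega/\sigma=\omega$. By Wald's identity, their expected total cost is the weighted sum of the costs above, plus $O(\log m)$ for the rational choices.

The automaton stores a constant number of counters bounded by $m^{O(1)}$, together with its position in a direct sampler or a rational choice. Every rational choice has $m^{O(1)}$ outcomes, with probabilities of $m^{O(1)}$ bits. Hence there are $m^{O(1)}$ states.
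\end{proof}

\subsection{Arbitrary $\Rightarrow$ Any Feasible Target}

We can now assemble the protocol and finish the proof of Theorem~\ref{thm:main}. The protocol begins by drawing a \emph{pending} type $y$ from $M_\nu$. It then repeats the following round.
\begin{enumerate}
\item Read $n$ letters with the automaton of Lemma~\ref{lem:extract}. Pass its bits, as they appear, to the automaton of Lemma~\ref{lem:arrange}, which emits a word of the pending type. Discard any surplus bits.
\item If the word is unfinished, complete it with fair bits made from further input.
\item Apply Theorem~\ref{thm:type} to the type $x$ read in step 1. The result is the new pending type.
\end{enumerate}
The work between two input letters is finite and can be merged into a single transition. The protocol has $m^{O(1)}$ states.

To see that it is a reduction, condition on everything before a given round. The bits of step 1, followed by independent fair bits, form a fair sequence independent of $x$. So the emitted word is uniform among words of the pending type and is independent of $x$. The new pending type depends only on $x$ and fresh input. It is therefore distributed as $M_\nu$, independently of all output so far. By induction, the output letters are i.i.d.\ with distribution $\nu$.

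To bound the cost of step 2, write
\[
\ln\binom nx=-\sum_ax_a\ln\mu_a+\ln M_\mu(x).
\]
The first term has mean $nH(\mu)$ and variance $O(n)$. The second has expected absolute value $O(\log n)$, since there are $n^{O(1)}$ types. The same reasoning applies to $\ln\binom my$. As $nH(\mu)\ge mH(\nu)$, Lemmas~\ref{lem:extract} and~\ref{lem:arrange} give $\Ex(L'-L)^+=O(\sqrt m)$.

A round thus emits $m$ letters and reads $n+O(m^{1-\gamma})=(\kappa+O(\eps))m$ letters on average. The lengths of the even-numbered rounds are i.i.d., as are those of the odd-numbered rounds. By the strong law the efficiency exists, and it equals
\[
\frac{\kappa_H}{\kappa+O(\eps)}=\eta-O(\eps).
\]
Given $k$, we can take $m=2^{\Theta(k)}$ with capacity at most $k$. Then $\eps=O(1/k)$ for a slow pair, and $\eps=2^{-\Omega(k)}$ otherwise. Together with Theorems~\ref{thm:converse} and~\ref{thm:slow}, this proves Theorem~\ref{thm:main}.\qed

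\begin{example}
Let $\mu=(p,1-p)$ and $\nu=(p^2,1-p^2)$. If $p$ is rational, then $\eta=1$.

If $p=(2+\sqrt2)/4$, the only other conjugate replaces $p$ by $1-p$, and all branches are constant. We find $\kappa_H\approx1.404$ and $\kappa_D\approx1.781$, so $\eta\approx.788$.

If $p$ is transcendental, the branch $p'=1-t$ gives $\kappa_B\ge(1-p^2)/(1-p)=1+p$. The two-state protocol of the introduction reads exactly $1+p$ letters per output on average. It is therefore optimal among all finite-state reductions.
\end{example}

\begin{example}
Here is a slow pair. Take a transcendental $p$ slightly larger than $1/2$, and let $s$ satisfy
\[
(s-\tfrac12)^2=10\,p\,(p-\tfrac12).
\]
Let $\mu$ be the law of two independent coins with biases $p$ and $s$, and let $\nu$ be the coin with bias $f(p)=p/(p+2(1-p))$. The pair is feasible, and the relations of $(p,s)$ are generated by the equation of this conic. As $p\downarrow1/2$, we have $\kappa_H\to H(\frac13,\frac23)/\ln4\approx.459$.

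A conjugate is given by a point $(p',s')\in(0,1)^2$ on the conic, so $.5\le p'\le.55$. Subtracting the two equations gives $|p'-p|\le|s'-s|/5$. On this range $|f'|\le1$ and $f(1-f)\ge2/9$. Bounding the divergence by the $\chi^2$ distance and using Pinsker's inequality,
\[
\KL\nu{\nu'}\le\tfrac92(p'-p)^2\le.18\,(s'-s)^2\le.09\,\KL\mu{\mu'}.
\]
Thus $\kappa_D\le.09$.

On any branch, $(p'(0),s'(0))$ is a point of the conic in $[0,1]^2$, so $p'(0)\ne1$. If $p'$ has order $d$, then $\nu\cdot u=f(p)d$ and $\mu\cdot u\ge pd$. Equality holds on the branch
\[
p'=t^2,\qquad s'=\tfrac12+\mathrm i\,t\sqrt{5-10t^2}.
\]
Hence $\kappa=\kappa_B=1/(2-p)\approx2/3$. The leading coefficients of this branch are $(\frac12,\frac12,\frac12,\frac12)$ on $\Sigma$ and $(\frac12,1)$ on $\Gamma$. As $p\downarrow1/2$,
\[
\KL\nu c-\kappa\,\KL\mu c\to\ln\tfrac23+\tfrac23\ln2=\tfrac13\ln\tfrac{32}{27}>0.
\]
So for $p$ close enough to $1/2$ the pair is slow, and $\Eff_k=\eta-\Theta(1/k)$ with $\eta\approx.69$. The example also shows that $\kappa_B$ cannot be dropped from the definition of $\kappa$.
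\end{example}

\section{Conclusion}

For i.i.d.\ sources on finite alphabets, the efficiency of finite-state reductions is limited by entropy, by divergence from conjugates, and by orders of vanishing on branches. We have shown that for feasible pairs these are the only limits. The gap left by capacity $k$ is either $\Theta(1/k)$ or exponentially small.

We have not determined the best constant in the exponent of Theorem~\ref{thm:main}(iii), and the one given by our construction is small. Our protocols also depend on the pair $(\mu,\nu)$, and we give no bound on the work needed to compute their transition tables. Both questions seem worth pursuing.

\end{document}
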